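# The Optimal Convergence Exponent for Stateless Decomposition of Farkas Interpolants

Claude

*Autonomous unpublished manuscript*

**Abstract** A well-chosen decomposition of a Farkas interpolant can refute infinitely many counterexamples at once. The interpolation procedure, however, has to choose it from a single conflict. We determine what this costs. Consider a fixed system of $m$ inequalities and a sequence of queries, none of them refuted by the earlier answers. Suppose that all Farkas interpolants in the sequence decompose into the same $r$ unknown inequalities, each with polynomially bounded ratios between its non-zero multipliers. For every fixed $r\ge2$, the least worst-case number of queries for a procedure that keeps no state and returns at most $s$ clauses, $m^4\le s\le 2^m$, is $(m/\log s)^{r/4}$ up to factors polylogarithmic in $m$. The lower bound allows unlimited computation. A polynomial-time decomposition into $O(m)$ inequalities attains $m^{r/4+o(1)}$, whereas the existing decomposition algorithm can need infinitely many queries for $m=4$ and $r=2$. A procedure that remembers earlier conflicts needs only $r$.

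**Keywords** Model checking · Linear real arithmetic · Craig interpolation · Lower bounds

## 1 Introduction

Many model checkers prove safety by refuting one potential counterexample after another. Craig interpolation turns each refutation into a lemma, and the checker makes progress when that lemma also excludes counterexamples it has not yet met.

In linear real arithmetic (LRA), the usual lemma is the *Farkas interpolant*, a weighted sum of inequalities. Blicha, Hyvärinen, Kofroň and Sharygina [5] split this sum into several sums and return their conjunction, a *decomposed interpolant*. In their motivating example, infinitely many Farkas interpolants are combinations of the same two inequalities, and one decomposition finds both. Decompositions are far from unique, and [5] leaves for future work the question of how to tell which interpolant is useful for the current query.

We ask how well any answer to this question can perform. We keep the favorable feature of that example: one side of the queries is fixed, and some $r$ inequalities decompose every Farkas interpolant that will occur. With hindsight, a single query would be enough. We count the queries needed without hindsight. For systems of $m$ inequalities, our contributions are:

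1. A lower bound of $(m/(b+\log s))^{r/4}$ queries, up to polylogarithmic factors and for fixed $r\ge 2$. It holds for every procedure that returns at most $s\ge2$ clauses and keeps $b$ bits between calls. The conflicts are minimal, so their Farkas coefficients leave no choice.
2. A stateless polynomial-time decomposition algorithm that needs at most $m^{r/4+o(1)}$ queries for fixed $r$, given a polynomial bound on the ratios between the multipliers of each hidden inequality. A variant with larger decompositions matches the stateless lower bound, up to polylogarithmic factors, for all $m^4\le s\le2^m$.
3. A separation between local and global generalization in this setting: with access to earlier conflicts, $r$ queries suffice.

Thus decomposition can be improved from divergence to $m^{r/4+o(1)}$ queries. Without memory the exponent cannot be lowered, even by interpolants with $2^{m^{o(1)}}$ clauses. These are bounds on query sequences with a fixed side, not on the total running time of a model checker.

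Sec. 2 gives an example and Sec. 3 discusses earlier work. Sec. 4 defines the setting and states the main theorem. We prove the lower bound in Sec. 5 and the upper bounds in Sec. 6, and conclude in Sec. 7.

## 2 Motivation

The following program takes its initial condition from Example 2 of [5]. The variable `x1` is local to that condition.

```
assume(x1+x2 <= 0 && -x1+x3 <= 0 && x1+x4 <= 0 && -x1+x5 <= 0);
while (*) { x5 = x5 + 2*(x3 + x4); }
assert(x2 + x3 + x4 + x5 <= 0);
```

The states that violate the assertion after $t$ iterations are
$$B_t:=\ x_2+x_5+(2t+1)(x_3+x_4)>0 .$$
The initial condition refutes $B_t$ with the coefficients $(1,\,2t+1,\,2t+1,\,1)$. For every $t$, this vector is a combination of $(1,0,0,1)$ and $(0,1,1,0)$. The corresponding decomposed interpolant $x_2+x_5\le0\wedge x_3+x_4\le0$ is a safe inductive invariant.

With the inequalities in the given order, Algorithm 1 of [5] makes a different choice. It starts from the kernel basis $(1,1,0,0)$, $(-1,0,1,0)$, $(1,0,0,1)$ and adds the coefficient vector to the second element. The result is
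$$J_t:=\ x_2+x_3\le0\ \wedge\ (2t+1)x_3+(2t+2)x_4+x_5\le0\ \wedge\ x_2+x_5\le0 .$$
The state $(x_2,x_3,x_4,x_5)=(0,0,1,-2t)$ satisfies $B_t$ and all of $J_0,\dots,J_{t-1}$. Every $B_t$ therefore requires a new query, although the right decomposition is available each time.

Here one could eliminate $x_1$ exactly. In general that produces exponentially many inequalities, so we need to know what smaller interpolants can guarantee.

## 3 Related work

Cimatti, Griggio and Sebastiani [6] obtained conjunctive interpolants from Farkas proofs by omitting unnecessary additions. Blicha et al. [5] gave a polynomial algorithm that finds a non-trivial decomposition whenever one exists, and Asadi et al. [3] extended decomposition to tree interpolation. These works do not bound the number of queries.

Our setting comes from Schindler and Jovanović [13]. They consider sequences in which one side is fixed and every query is consistent with the previous interpolants. They show that Farkas interpolation admits infinite sequences, while a procedure based on conflict resolution does not. We make their finite convergence condition quantitative by comparing a procedure with the best decomposition in hindsight. We know of no earlier bounds, upper or lower, for this comparison.

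Albarghouthi and McMillan [2] look for inequalities that serve several conflicts. Vediramana Krishnan et al. [16] show by examples and experiments that local generalization misleads IC3-style algorithms, and add rules that inspect earlier lemmas. Our separation proves an advantage of this kind against all stateless procedures with subexponentially many clauses.

Feldman et al. [9] prove exponential lower bounds for propositional invariant inference, including inference with an interpolation oracle. There the algorithm must work with any oracle. Here the interpolator is the object being optimized. Trade-offs between memory and queries are also known in convex optimization [12], where the algorithm chooses its own queries.

The upper bound borrows several ideas. Measuring distances relative to the current positive vector and grouping coordinates by magnitude come from interior-point methods [7, 15]. We use Barvinok's approximation of convex bodies [4], the signed Hadamard transform [1] with Spencer's method of choosing signs [14], and Dudley's device of placing a net on a surrounding surface [8].

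## 4 Preliminaries

*Decompositions.* Inequalities and absolute values of vectors are taken entrywise. We write $\mathbf v\circ\mathbf w$ for the entrywise product and $\mathbf v[j]$ or $v_j$ for an entry. Unmarked norms are Euclidean, and $\log$ is binary. The *spread* of a non-zero vector $\mathbf v\ge\mathbf0$ is the ratio of its largest entry to its smallest positive entry.

Fix a rational system $A:=L\mathbf u+S\mathbf x\le\mathbf c$ of $m$ inequalities, with local variables $\mathbf u$ and shared variables $\mathbf x$. Let
$$K=\{\mathbf g\ge\mathbf 0\mid L^{\mathsf T}\mathbf g=\mathbf 0\},\qquad I(\mathbf g):=\ \mathbf g^{\mathsf T}S\mathbf x\le\mathbf g^{\mathsf T}\mathbf c .$$
A *query* consists of a linear system $B$ that does not mention $\mathbf u$ and a non-zero rational *Farkas vector* $\mathbf k\in K$ such that $I(\mathbf k)\wedge B$ is unsatisfiable. An *interpolant* is a formula over $\mathbf x$ that follows from $A$ and contradicts $B$. The Farkas interpolant is $I(\mathbf k)$.

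A *decomposition* of $\mathbf k$ is a finite family of vectors in $K$ with sum $\mathbf k$. The conjunction of their inequalities is an interpolant [5]. It implies $I(\mathbf g)$ for every $\mathbf g$ in the cone that the family generates.

*Procedures and runs.* A *clause* is a disjunction of strict or non-strict linear inequalities. A *procedure of size $s$ with $b$ bits of memory* receives $A$, a query and a $b$-bit state. It returns a new state and an interpolant that is a conjunction of at most $s$ clauses. Its running time and the length of its clauses are unrestricted. It is *stateless* if $b=0$. Farkas interpolation, the algorithm of [5] and their duals are stateless procedures of size at most $m$.

**Definition 1 (run)** A sequence of queries $(B_t,\mathbf k_t)$ with answers $J_t$ is a *run* if every $B_t$ is consistent with the conjunction of all earlier answers.

**Definition 2 (decomposable sequence)** A sequence of queries is *$(r,\rho)$-decomposable* if there are $\mathbf g_1,\dots,\mathbf g_r\in K$ of spread at most $\rho$ whose cone contains every $\mathbf k_t$.

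In that case $\bigwedge_i I(\mathbf g_i)$ is an interpolant for all the queries. Sec. 2 exhibits an infinite $(2,1)$-decomposable run.

Let $Q_r(m,s)$ be the least $T$ for which some stateless procedure of size $s$ has no $(r,m^4)$-decomposable run longer than $T$ on any system of at most $m$ inequalities.

**Theorem 1** *For every $r\ge2$ there are $c_r,C_r>0$ such that, for all sufficiently large $m$ and $m^4\le s\le2^m$,*
$$c_r\Big(\frac{m}{\log s}\Big)^{r/4}(\log m)^{-r}\ \le\ Q_r(m,s)\ \le\ C_r\Big(\frac{m}{\log s}\Big)^{r/4}(\log m)^{5r/4}.$$

## 5 Hidden Decompositions

The lower bound uses the following system of $2n+1$ inequalities, with shared variables $x,y_1,\dots,y_n$:
$$A_n:=\ \bigwedge_{j=1}^n u_j\le y_j\ \wedge\ \bigwedge_{j=1}^n u_j\le0\ \wedge\ -x-\sum_{j=1}^n u_j\le0 .$$
Up to scaling, the non-zero vectors of $K$ are $(\mathbf p,\mathbf 1-\mathbf p,1)$ with $\mathbf p\in[0,1]^n$. Such a vector yields the inequality $x+\mathbf p^{\mathsf T}\mathbf y\ge0$.

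**Theorem 2** *Let $r,h\ge2$, $s\ge1$ and $b\ge0$ be integers. Put $N=rh^2$ and $\ell=\lceil5\ln N\rceil$, and suppose that*
$$n\ \ge\ 2048\,r^8h^4\ell^4\,\ln\big(2^{b+1}s\,h^{2r}\big).\tag{1}$$
*Then every procedure of size $s$ with $b$ bits of memory has an $(r,n^4)$-decomposable run of length $h^r$ on $A_n$. In this run each system $A_n\wedge B_t$ is minimally unsatisfiable.*

The idea is to give each $y_j$ a hidden type. From one query to another, the coefficient of $y_j$ changes by a factor that depends only on its type. Random initial magnitudes prevent a single query from revealing the types.

We first show that a clause is no more useful than one inequality.

**Lemma 1** *If $A_n$ implies a clause over $x,\mathbf y$, then there is $\mathbf p\in[0,1]^n$ such that $x+\mathbf p^{\mathsf T}\mathbf y>0$ implies the clause.*

*Proof* The states violating the clause form a convex set $Z$, which we may assume to be non-empty. It is disjoint from the projection of $A_n$, the convex cone $P=\{x+\sum_j\min(y_j,0)\ge0\}$. Hence some non-zero form $ax+\mathbf p^{\mathsf T}\mathbf y$ is non-negative on $P$ and non-positive on $Z$. Since $(0,\mathbf e_j)$ and $(1,-\mathbf e_j)$ belong to $P$, we have $0\le p_j\le a$. Thus $a>0$, and we divide by $a$. ∎

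### 5.1 The Queries

There is one query for each *index* $(\mathbf z,c)$ with $\mathbf z\in\{1,\dots,h\}^{r-2}$ and $c\in\{0,\dots,h^2-1\}$. This gives $h^r$ queries. An index determines integer shifts $\mu_0,\dots,\mu_{r-1}\in[0,N]$:
$$\mu_0=0,\qquad \mu_i=2hz_i\quad(1\le i\le r-2),\qquad \mu_{r-1}=c+\sum_{i=1}^{r-2}(h^2-z_i^2).$$
It also determines weights $w_i=z_i/h$ for $1\le i\le r-2$ and $w_{r-1}=1$. Their sum $W$ lies in $[1,r-1]$.

Call $(\mathbf z',c')$ a *predecessor* of $(\mathbf z,c)$ if the two indices differ and $c'\le c$. The shifts $\mu'_i$ of a predecessor satisfy
$$\sum_{i=1}^{r-1}w_i(\mu_i-\mu_i')=\|\mathbf z-\mathbf z'\|^2+c-c'\ \ge\ 1.\tag{2}$$

Let $q=1-1/N$ and $U=N\ell$. We have $N\ge4r\ge8$, $\ell\le2N$ and $1/4\le q^N\le1/e$. For each $j$ choose a *type* $\theta_j\in\{0,\dots,r-1\}$ and an *offset* $\alpha_j\in\{0,\dots,U-1\}$, all uniformly and independently. Define
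$$B_{\mathbf z,c}:=\ x+\boldsymbol\kappa^{\mathsf T}\mathbf y<0,\qquad \kappa_j=\tfrac1r\,q^{\alpha_j+\mu_{\theta_j}} .$$
Its Farkas vector is $(\boldsymbol\kappa,\mathbf 1-\boldsymbol\kappa,1)$. This vector is positive. It is unique up to scaling because the rows of $A_n$ are linearly independent. Hence the conflict is minimal.

**Lemma 2** *For every choice of types and offsets, these queries are $(r,n^4)$-decomposable.*

*Proof* Put $\beta_j=q^{\alpha_j}/r$. Let $\boldsymbol\beta^{(i)}$ agree with $\boldsymbol\beta$ on the coordinates of type $i$ and be zero elsewhere. Define
$$\mathbf p_0=\boldsymbol\beta^{(0)},\qquad \mathbf p_i=\boldsymbol\beta^{(0)}+(r-1)\boldsymbol\beta^{(i)}\quad(1\le i\le r-1).$$
Then $\boldsymbol\kappa=\mathbf p_0+\sum_{i\ge1}\frac{q^{\mu_i}}{r-1}(\mathbf p_i-\mathbf p_0)$ is a convex combination of these $r$ vectors. The non-zero entries of $(\mathbf p_i,\mathbf 1-\mathbf p_i,1)$ lie in $[q^U/r,1]$. Its spread is therefore at most $r4^\ell\le4rN^7\le N^8\le n^4$. ∎

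### 5.2 A State That Survives

Fix an index $(\mathbf z,c)$. We construct a state that is likely to satisfy both its query and the answers to all its predecessors. Let $\psi(v)=\max(v-2N,0)$ and
$$F_0(v)=-W\psi(v+1/W),\qquad F_i(v)=w_i\,\psi(v)\quad(1\le i\le r-1).$$
With $\eta=1/(64r^2\ell)$, the state is
$$x^*=n\eta,\qquad y_j^*=F_{\theta_j}(\alpha_j+\mu_{\theta_j}).$$
Each $y_j^*$ lies in $[-(r-1)U,\,U]$.

**Lemma 3** *For every $j$:*

*(a) $\mathbb E[\kappa_jy_j^*]\le-2\eta$;*

*(b) $\mathbb E[\,y_j^*\mid\alpha_j+\mu'_{\theta_j}\,]\ge0$ for the shifts $\mu'$ of every predecessor.*

*Proof* (a) Grouping the outcomes by $v=\alpha_j+\mu_{\theta_j}$ gives
$$\mathbb E[\kappa_jy_j^*]=\frac1{r^2U}\sum_{v=0}^{U+N-1}q^v\sum_{i:\ 0\le v-\mu_i<U}F_i(v).$$
For $v<2N$ the inner sum is zero. For $2N\le v<U$ all types occur, so it equals $W\psi(v)-W\psi(v+1/W)=-1$. For the remaining $N$ values of $v$ it is at most $rU$. The double sum is thus at most
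$$-N(q^{2N}-q^U)+NrUq^U=-N\big(q^{2N}-(1+rU)q^U\big).$$
Here $q^{2N}\ge1/16$ and $(1+rU)q^U\le N^3N^{-5}\le1/32$. Consequently $\mathbb E[\kappa_jy_j^*]\le-N/(32r^2U)=-2\eta$.

(b) Condition on $\alpha_j+\mu'_{\theta_j}=v$. The types $i$ with $0\le v-\mu_i'<U$ are then equally likely, and type $i$ gives $y_j^*=F_i(v+\mu_i-\mu_i')$. Only type $0$ can give a negative value, and only if $2N\le v<U$. In that case all $r$ types are possible. Since $\psi$ is convex and non-decreasing, Jensen's inequality and Eq. (2) give
$$\sum_{i\ge1}w_i\,\psi(v+\mu_i-\mu_i')\ \ge\ W\psi\Big(v+\frac1W\sum_{i\ge1}w_i(\mu_i-\mu_i')\Big)\ \ge\ -F_0(v).$$
The $r$ equally likely values therefore have a non-negative sum. ∎

*Proof of Theorem 2* We use Hoeffding's inequality [11]. If $n$ independent variables each range over an interval of length $rU$, their sum deviates from its mean by at least $n\eta$ in a given direction with probability at most
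$$\pi=\exp\Big(-\frac{2n\eta^2}{(rU)^2}\Big)=\exp\Big(-\frac{n}{2048\,r^8h^4\ell^4}\Big)\le\frac1{2^{b+1}s\,h^{2r}} .$$
Fix an index and its state $(x^*,\mathbf y^*)$. By Lemma 3(a), the state violates $B_{\mathbf z,c}$ with probability at most $\pi$.

Now fix a predecessor and condition on all $n$ values $\alpha_j+\mu'_{\theta_j}$. These determine the predecessor's query. Over all $2^b$ memory states, the procedure can return at most $2^bs$ clauses for that query. Lemma 1 assigns a vector $\mathbf p$ to each clause, and the conditioning fixes these vectors.

The pairs $(\alpha_j,\theta_j)$ remain independent under the conditioning. By Lemma 3(b), $\mathbf p^{\mathsf T}\mathbf y^*$ has a non-negative conditional mean. Hence $x^*+\mathbf p^{\mathsf T}\mathbf y^*\le0$ has probability at most $\pi$, and otherwise the state satisfies the clause.

Over all indices there are at most $2^bs\,h^{2r}$ bad events. With probability at least $1/2$, none occurs. Then every query is consistent with the conjunction of all possible answers to all its predecessors. Every ordering of the queries by non-decreasing $c$ is therefore a run, and Lemma 2 completes the proof. ∎

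The distribution of queries does not depend on the procedure. Fixing an ordering and conditioning on the coin tosses thus extends the bound, with probability at least $1/2$, to randomized procedures.

**Corollary 1** *For fixed $r\ge2$, large $m$ and $s\ge m$, every procedure of size $s$ with $b$ bits of memory has an $(r,m^4)$-decomposable run of length at least*
$$c_r\Big(\frac m{b+\log s}\Big)^{r/4}(\log m)^{-r}$$
*on a system of at most $m$ inequalities.*

*Proof* Take $n=\lfloor(m-1)/2\rfloor$ and $h=\lfloor c'_r(m/(b+\log s))^{1/4}/\log m\rfloor$. If $h\ge2$, then $\ell=O_r(\log m)$ and the logarithm in Eq. (1) is $O_r(b+\log s)$. So Eq. (1) holds for a small enough $c'_r$. If $h<2$, a run of length one suffices. ∎

Theorem 2 also applies when $r$ grows. For large $m$, taking $h=2$ and $r=\lfloor m^{1/10}\rfloor$ gives $2^r$ queries whenever $b+\log s\le m^{1/10}$.

### 5.3 A Program with These Queries

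Let `scale(i, a)` multiply every $y_j$ of type $i$ by the constant $a$. Consider the following program, with the `for` statement and its choices unfolded into branches.

```
assume(A_n);
while (*) { scale(r-1, q); }
for i = 1..r-2 {
    choose z in 1..h;
    scale(i, q^(2*h*z));  scale(r-1, q^(h*h - z*z));
}
assert(x + beta_1*y_1 + ... + beta_n*y_n >= 0);
```

The path with $c$ iterations and choices $\mathbf z$ fails the assertion exactly from the states in $B_{\mathbf z,c}$. The $r$ inequalities $x+\mathbf p_i^{\mathsf T}\mathbf y\ge0$ from Lemma 2 hold initially and imply the assertion. Scaling type $i$ by $a\in(0,1]$ replaces the $i$-th left side by a convex combination of itself and the $0$-th, and leaves the others unchanged. So these inequalities form a safe inductive invariant.

Suppose a checker visits error paths by increasing $c$ and interpolates between $A_n$ and each path precondition that is not yet refuted. For suitable types and offsets, it makes at least $h^r$ calls, however it breaks ties. This conclusion does not cover checkers that also show the loop body, or preimages of earlier lemmas, to the interpolator. Such queries can reveal the types.

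## 6 Finding Near-Optimal Decompositions

Our algorithm returns a decomposition whose cone contains a neighborhood of the Farkas vector. The next query of a run must then lie some distance outside the convex hull of the earlier ones, and we bound how often this can happen.

### 6.1 Covering a Neighborhood

**Definition 3** A *$\tau$-frame* of a subspace $V\subseteq\mathbb R^m$ is a finite subset of $V\cap[-1,1]^m$ whose convex hull contains $V\cap[-1/\tau,1/\tau]^m$.

**Lemma 4** *Let $V\subseteq\mathbb R^m$ be a rational subspace, $m\ge2$.*

*(a) A rational $\tau$-frame with fewer than $4m$ vectors and $\tau=O(\sqrt m\log m)$ can be computed in polynomial time.*

*(b) For each integer $1\le\ell\le m$ there is a rational $\tau$-frame with at most $8(m+1)^\ell$ vectors and $\tau=\lceil28\sqrt{m/\ell}\,\rceil$.*

*Proof* (a) Pad with zero coordinates to a dimension $M<2m$ that is a power of two. Let $\Pi$ be the orthogonal projection onto $V$. Let $\mathbf h_1,\dots,\mathbf h_M\in\{\pm1\}^M$ be the pairwise orthogonal columns of Sylvester's Hadamard matrix. Each of the $2M^2$ vectors $\mathbf a=\pm(\Pi\mathbf e_j)\circ\mathbf h_i$ has norm at most $1$. The function
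$$\Psi(\boldsymbol\xi)=\sum_{\mathbf a}\prod_{l=1}^M(1+\xi_la_l/2)$$
is affine in each coordinate, and $\Psi(\mathbf 0)=2M^2$. We can therefore replace the zeros by signs, one at a time, without increasing $\Psi$.

Since $\ln(1+t)\ge t-t^2$ for $|t|\le1/2$, each product is at least $\exp(\mathbf a^{\mathsf T}\boldsymbol\xi/2-1/4)$. For the resulting signs,
$$\mathbf a^{\mathsf T}\boldsymbol\xi\le2\ln(2M^2)+1/2\le R:=3\log M+2 .$$
The numbers $\mathbf a^{\mathsf T}\boldsymbol\xi$ are the entries of the vectors $\pm\Pi(\boldsymbol\xi\circ\mathbf h_i)$. So the $2M$ vectors $\pm\Pi(\boldsymbol\xi\circ\mathbf h_i)/R$ lie in the cube.

Every $\mathbf w\in V$ equals $\sum_i t_i\,\Pi(\boldsymbol\xi\circ\mathbf h_i)$ with $t_i=\mathbf w^{\mathsf T}(\boldsymbol\xi\circ\mathbf h_i)/M$. By orthogonality and the Cauchy–Schwarz inequality, $\sum_i|t_i|\le\|\mathbf w\|\le\sqrt m\,\|\mathbf w\|_\infty$. Hence $\tau=R\lceil\sqrt m\,\rceil$ works.

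(b) Theorem 1.1 of Barvinok [4] implies the following. If $\tau_0^\ell\ge6\binom{d+\ell}{\ell}^{1/2}$, then every origin-symmetric convex body $C\subset\mathbb R^d$ contains a symmetric polytope $P$ with at most $8\binom{d+\ell}\ell$ vertices such that $C\subseteq\tau_0P$.

Apply this to $C=V\cap[-1,1]^m$, the case $V=\{\mathbf0\}$ being trivial. The binomial coefficient is at most both $(m+1)^\ell$ and $(2em/\ell)^\ell$, so $\tau_0=14\sqrt{m/\ell}$ is admissible. Moving the vertices to sufficiently close rational points of $C$ keeps $P/2$ inside their convex hull. ∎

### 6.2 Decomposing in the Presence of Large Gaps

The Farkas vectors may have unbounded spread even when the hidden vectors do not, as in Sec. 2. We handle this by compressing large gaps between their entries.

**Algorithm 1.** The inputs are $L$ and $\mathbf k$. The parameters are an integer $\rho\ge1$ and a frame construction from Lemma 4, with its value $\tau$. Put $\varepsilon=1/(4\tau)$ and $G=2m\rho/\varepsilon$.

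1. Sort the positive entries of $\mathbf k$ in decreasing order. Cut the list wherever an entry is more than $G$ times the next. This splits the support into *layers* $E_1,\dots,E_\nu$.
2. Multiply the entries in each $E_a$ by a factor $\gamma_a$, with $1=\gamma_1<\dots<\gamma_\nu$, so that the ratio at every cut becomes exactly $G$. Call the result $\boldsymbol\omega$. Obtain $\boldsymbol\omega_a$ from it by setting all entries outside $E_1\cup\dots\cup E_a$ to zero.
3. For each $a$, let $V_a$ consist of the vectors $\mathbf w$ supported on $E_1\cup\dots\cup E_a$ with $L^{\mathsf T}(\boldsymbol\omega_a\circ\mathbf w)=\mathbf 0$. Search by linear programming for $\mathbf w_a\in V_a$ whose entries on these layers lie in $[1-\varepsilon,1+\varepsilon]$. If it exists, collect $\boldsymbol\omega_a\circ(\mathbf w_a+\mathbf f/2)$ for every $\mathbf f$ in a $\tau$-frame of $V_a$.
4. Scale the collected vectors by a common positive factor so that their sum $\mathbf v$ satisfies $\mathbf v\le\mathbf k$. Return them together with $\mathbf k-\mathbf v$.

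With the frames of Lemma 4(a), all steps take polynomial time in exact rational arithmetic.

**Lemma 5** *Algorithm 1 returns a decomposition of $\mathbf k$. Its cone contains every $\mathbf g\in\ker L^{\mathsf T}$ that satisfies $|\mathbf g-\boldsymbol\omega_a|\le\varepsilon\boldsymbol\omega_a$ for some $a$.*

*Proof* The collected vectors lie in $\ker L^{\mathsf T}$ and vanish wherever $\mathbf k$ does. They are non-negative because $1-\varepsilon-1/2>0$. Hence step 4 is possible and yields a decomposition.

Write $\mathbf g=\boldsymbol\omega_a\circ\mathbf w$ with $\mathbf w\in V_a$. Then $\mathbf w$ is feasible in step 3, so $\mathbf w_a$ exists and $\|2(\mathbf w-\mathbf w_a)\|_\infty\le4\varepsilon=1/\tau$. By Definition 3, $\mathbf g$ is a convex combination of the vectors collected for $a$. ∎

**Lemma 6** *Suppose $\mathbf k$ lies in the cone $H$ generated by $\mathbf g_1,\dots,\mathbf g_r\in K$ of spread at most $\rho$. Then $\nu\le r$, and $\mathbf k$ is a non-negative combination of vectors $\mathbf k^{(1)},\dots,\mathbf k^{(\nu)}\in H$ such that*

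*(a) $|\mathbf k^{(a)}-\boldsymbol\omega_a|\le\frac\varepsilon2\boldsymbol\omega_a$;*

*(b) $\mathbf k^{(a)}$ has spread at most $\sigma=(2r\rho G)^r$.*

*Proof* Scale each $\mathbf g_i$ to have largest entry $1$. By Carathéodory's theorem, $\mathbf k=\sum_i\lambda_i\mathbf g_i$ with $r'\le\min(r,m)$ terms, all with $\lambda_i>0$. A positive entry of $\mathbf k$ lies in $[\lambda_i/\rho,\,r'\lambda_i]$, where $\lambda_i$ is the largest coefficient that contributes to it. As $r'\rho<G$, none of these intervals contains entries from two layers. Thus $\nu\le r$.

Let $a(i)$ be the last layer that meets the support of $\mathbf g_i$. At a coordinate $j'$ in this intersection, $\gamma_{a(i)}\lambda_i\le\rho\,\boldsymbol\omega[j']$. It follows that
$$\gamma_{a(i)}\lambda_i\le\rho\,\boldsymbol\omega[j]/G\qquad\text{for every }j\text{ in a layer before }a(i).\tag{3}$$
Define
$$\mathbf k^{(a)}=\sum_{i:\ a(i)\le a}\gamma_{a(i)}\lambda_i\mathbf g_i .$$
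With the convention $1/\gamma_{\nu+1}=0$, telescoping gives $\mathbf k=\sum_a(1/\gamma_a-1/\gamma_{a+1})\,\mathbf k^{(a)}$. The coefficients are positive.

For (a), both vectors vanish outside the first $a$ layers. Take $j\in E_{a'}$ with $a'\le a$, and compare $\mathbf k^{(a)}[j]$ with $\boldsymbol\omega[j]=\sum_i\gamma_{a'}\lambda_i\mathbf g_i[j]$. A term with $a(i)<a'$ contributes to neither sum. A term with $a(i)=a'$ contributes equally to both. By Eq. (3), a term with $a(i)>a'$ contributes between $0$ and $\rho\,\boldsymbol\omega[j]/G$ to each. The sums therefore differ by at most $m\rho\,\boldsymbol\omega[j]/G=\frac\varepsilon2\boldsymbol\omega[j]$.

For (b), consecutive sorted positive entries of $\boldsymbol\omega_a$ differ by a factor of at most $G$. By (a), those of $\mathbf k^{(a)}$ differ by a factor of at most $2G$. As in the first paragraph, they lie in at most $r$ intervals, each with endpoint ratio at most $r\rho$. After multiplying each upper endpoint by $2G$, the intervals cover the whole range from the smallest positive entry to the largest. This gives (b). ∎

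### 6.3 Counting the Queries

**Lemma 7** *Let $d\ge1$ and $0<\delta\le1$. Suppose $\mathbf y_1,\dots,\mathbf y_T\in[0,1]^d$, and each point after the first is at distance at least $\delta$ from the convex hull of the earlier ones. Then $T\le d\,(9d/\delta)^{(d+1)/2}$.*

*Proof* Divide each of the $2d$ facets of $[-1,2]^d$ into $\Gamma^{d-1}$ equal cells, where $\Gamma=\lceil\frac32\sqrt{d/\delta}\,\rceil\le3\sqrt{d/\delta}$. Every point of a cell is within $\sqrt\delta$ of its center.

For $t\ge2$ choose a unit vector $\mathbf n_t$ with $\mathbf n_t^{\mathsf T}(\mathbf y_t-\mathbf y_{t'})\ge\delta$ for all $t'<t$. The ray from $\mathbf y_t$ in direction $\mathbf n_t$ reaches a cell after a distance of at least $1$. Assign $t$ to that cell, and let $\mathbf z$ be its center. For $\boldsymbol\Delta=\mathbf y_t-\mathbf y_{t'}$,
$$\|\mathbf z-\mathbf y_{t'}\|^2-\|\mathbf z-\mathbf y_t\|^2=\|\boldsymbol\Delta\|^2+2(\mathbf z-\mathbf y_t)^{\mathsf T}\boldsymbol\Delta\ \ge\ \|\boldsymbol\Delta\|^2+2\delta-2\sqrt\delta\,\|\boldsymbol\Delta\|\ \ge\ \delta .$$
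All these squared distances lie in $[1,4d]$, so each cell receives at most $4d/\delta$ indices. Hence $T\le1+2d\,\Gamma^{d-1}\cdot4d/\delta\le d(9d/\delta)^{(d+1)/2}$. ∎

**Theorem 3** *There is an absolute constant $C$ such that, for all $r,m\ge2$, every $(r,\rho)$-decomposable run of Algorithm 1 with parameters $\rho$ and $\tau$ has length at most*
$$\big(C\,r^2\sqrt\tau\,\log(r\tau m\rho)\big)^r .$$
*In particular, on such runs the polynomial-time version returns at most $4rm$ inequalities per query and answers at most $\big(O(r^2m^{1/4}\log^{3/2}(rm\rho))\big)^r$ queries.*

*Proof* Let $D_t$ be the cone generated by all vectors returned for the first $t$ queries. If $\mathbf k_t\in D_{t-1}$, the earlier answers imply $I(\mathbf k_t)$ and refute $B_t$. This is impossible in a run. So one of the vectors that Lemma 6 provides for $\mathbf k_t$, say $\hat{\mathbf k}_t$, lies outside $D_{t-1}$. Since $\frac\varepsilon2+\frac\varepsilon4(1+\frac\varepsilon2)\le\varepsilon$, Lemmas 5 and 6(a) give
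$$\mathbf g\in\ker L^{\mathsf T}\ \text{ and }\ |\mathbf g-\hat{\mathbf k}_t|\le\tfrac\varepsilon4\hat{\mathbf k}_t\quad\Longrightarrow\quad\mathbf g\in D_t.\tag{4}$$

These properties are unaffected by scaling $\hat{\mathbf k}_t$. Write $\hat{\mathbf k}_t=\sum_{i=1}^r\lambda_i\mathbf g_i$, where each $\mathbf g_i$ has largest entry $1$, all $\lambda_i\in[0,1]$, and $\lambda_{i_0}=1$ for some $i_0$. By Lemma 6(b), the positive entries of $\hat{\mathbf k}_t$ are at least $1/\sigma$.

If $\lambda_i=0$, put $\Lambda_i=0$. Otherwise let $\Lambda_i\le1$ be the least integer power of two that is at least $\max(\lambda_i,1/\sigma)$. In the latter case both $\lambda_i\mathbf g_i$ and $\mathbf g_i/\sigma$ are at most $\hat{\mathbf k}_t$. So in either case
$$\Lambda_i\mathbf g_i\le2\hat{\mathbf k}_t.\tag{5}$$
Classify the queries by $(i_0,\Lambda_1,\dots,\Lambda_r)$. There are at most $r(\log\sigma+2)^{r-1}$ classes.

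Fix a class, and define the affine map $\Phi(\mathbf y)=\mathbf g_{i_0}+\sum_{i\ne i_0}y_i\Lambda_i\mathbf g_i$ on $\mathbb R^{r-1}$. Each query in the class has $\hat{\mathbf k}_t=\Phi(\mathbf y_t)$ for some $\mathbf y_t\in[0,1]^{r-1}$. Put $\delta=\varepsilon/(8r)$. By Eqs. (4) and (5), $\Phi$ maps the ball of radius $\delta$ around $\mathbf y_t$ into $D_t$.

The convex set $\Phi^{-1}(D_{t-1})$ thus contains the balls around all earlier points of the class, but it does not contain $\mathbf y_t$. So $\mathbf y_t$ is at distance at least $\delta$ from their convex hull. Lemma 7 with $d=r-1$ bounds the size of the class by $r(288r^2\tau)^{r/2}$. Multiplying by the number of classes, and using $\log\sigma=r\log(16r\tau m\rho^2)$, gives the first claim. The second follows from Lemma 4(a) and $\nu\le r$. ∎

*Proof of Theorem 1* The lower bound is Corollary 1 with $b=0$. For the upper bound, use Algorithm 1 with $\rho=m^4$ and the frames of Lemma 4(b) for
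$$\ell=\lfloor\log(s/8)/\log(m+1)\rfloor-1=\Theta(\log s/\log m).$$
For large $m$ we have $1\le\ell\le m$. On every input there are at most $m$ layers, so the size is at most $8m(m+1)^\ell+1\le s$. Theorem 3 with $\tau=O(\sqrt{m\log m/\log s})$ gives the bound. ∎

### 6.4 Comparison with Procedures That Remember

The obstacle in Sec. 5 disappears when the procedure can compare queries. The following observation is in the spirit of the global rules of [16].

**Proposition 1** *There is a procedure that stores the earlier Farkas vectors and has no $(r,\rho)$-decomposable run longer than $r$, for any $\rho$. On such runs it returns at most $m^{r-1}$ inequalities per query, and it takes polynomial time for fixed $r$.*

*Proof* Let $V_t$ be the span of $\mathbf k_1,\dots,\mathbf k_t$, so $\dim V_t\le r$. Return $I(\mathbf g)$ for one vector $\mathbf g$ on each extreme ray of $V_t\cap\mathbb R^m_{\ge0}$. This cone is contained in $K$ and contains $\mathbf k_t$, so the conjunction is an interpolant. Each ray is determined by $\dim V_t-1$ zero coordinates, which bounds their number and the time to list them. A later query with Farkas vector in $V_t$ is already refuted. Hence the dimension increases at every step of a run. ∎

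For fixed $r\ge2$, the worst-case lengths of $(r,m^4)$-decomposable runs compare as follows.

| Procedure | Clauses per query | Queries |
|---|---|---|
| Farkas interpolation | $1$ | infinite |
| Decomposition of [5] | at most $m$ | infinite |
| Algorithm 1, polynomial-time version | at most $4rm$ | $m^{r/4+o(1)}$ |
| Any procedure with $m^{o(1)}$ bits of memory | $2^{m^{o(1)}}$ | at least $m^{r/4-o(1)}$ |
| Storing the Farkas vectors | at most $m^{r-1}$ | at most $r$ |

## 7 Conclusion

When a fixed number $r\ge2$ of inequalities with polynomial spread decompose all Farkas interpolants of a sequence, a stateless procedure with polynomially many clauses needs $m^{r/4\pm o(1)}$ queries in the worst case. Decomposed interpolants attain this rate in polynomial time. Disjunctive lemmas, unlimited computation and subexponentially many clauses do not improve the exponent. Sharing the conflicts between queries reduces the count to $r$.

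The bounds are asymptotic and their constants are large. We have not evaluated Algorithm 1 experimentally. The lower bound also relies on clause form, the form in which IC3-style algorithms [10] store lemmas: with if-then-else terms, the projection of $A_n$ has linear size. A natural next question is whether similar bounds hold when both sides of the queries change, as they do across the frames of a model checker.
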